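# John Ellipsoids Without Identification: High Accuracy Costs Θ(d) Leverage-Score Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu, Jiang, Gao and Han [LYJ+26] compute a $(1+\varepsilon)$-John ellipsoid of $\{x:\|Ax\|_\infty\le1\}$, $A\in\mathbb R^{n\times d}$, with $C(A)+O(d^2\log\log(1/\varepsilon))$ exact leverage-score queries. They assume a nondegenerate optimum, and their setup cost $C(A)$ has no bound in terms of $n$ and $d$. We show that $d+1$ queries suffice for every matrix and every accuracy. A randomized version uses $2d$ queries and polynomial time. The order $d$ is optimal: for small enough $\varepsilon$, every deterministic algorithm needs $d/50-2$ queries.

Nearly the same picture holds when scores are accurate to only polylogarithmically many bits. There, $O(d\log^2n+\log(1/\varepsilon))$ queries suffice on every instance, and $d/\operatorname{polylog}d$ are necessary for randomized algorithms, already at $\varepsilon=1/\operatorname{poly}(d)$.

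## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$ and rows $a_1,\dots,a_n$. The John ellipsoid of the polytope $\{x:\|Ax\|_\infty\le1\}$ is the largest ellipsoid inside it. Finding it is equivalent to D-optimal design. For weights $w\ge0$ put
$$M(w)=\sum_iw_ia_ia_i^\top,\qquad v_i(w)=a_i^\top M(w)^{-1}a_i .$$
The task is to find a probability vector $p$ with $\max_iv_i(p)\le(1+\varepsilon)d$. A *leverage-score query* returns the whole vector $v(w)$, and we ask how many queries the task requires.

**The identification barrier.** Cohen, Cousins, Lee and Yang [CCLY19] use $O(\varepsilon^{-1}\log(n/d))$ queries. For high accuracy, Li et al. [LYJ+26, Theorem 6.6, Corollary 6.7] first identify the optimal face of the simplex and then run Newton's method on it, for a total of $C(A)+O(d^2\log\log(1/\varepsilon))$ queries. Their bound $C(A)$ on identification blows up near degenerate instances, and their algorithm takes instance constants as advice. They ask whether $\operatorname{poly}(d)$ queries suffice for identification. They also ask about degenerate instances, approximate scores and lower bounds.

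**Our answer: recover the matrix.** Each query measures all rows at once, and each row has only $d$ coordinates. We show that $d+1$ queries determine the answers to all other queries, so no face has to be found. We also show that high accuracy cannot be had with $o(d)$ queries.

### 1.1 Our results

Our first result removes the setup cost, the dependence on $\varepsilon$, the nondegeneracy assumption and the advice.

**Theorem 1.1 (Exact scores; see Theorems 3.1 and 3.3).** *For every $A$, a deterministic algorithm making $d+1$ exact queries finds a matrix with the same leverage scores as $A$ at all weights. A randomized algorithm does so with probability one, using $2d$ queries and $O(nd^2)$ arithmetic operations. The optimal designs and the contact set are then determined. A $(1+\varepsilon)$-John ellipsoid can be computed with $\operatorname{poly}(n,\log(1/\varepsilon))$ further operations and no further queries.*

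The second result shows that this count has the right order.

**Theorem 1.2 (Optimality; see Theorem 6.1).** *For every $d$ there is $\varepsilon_d>0$ such that every deterministic algorithm for accuracy $\varepsilon_d$ needs at least $d/50-2$ exact queries, even when $n\le d^2$.*

The third shows that the linear dependence on $d$ does not come from infinite precision. An *$L$-bit oracle* returns each score with adversarial relative error at most $2^{-L}$.

**Theorem 1.3 (Approximate scores; see Theorems 4.1 and 6.4).**

*(a) With $L=O(\log n\,\log(n/\varepsilon))$, a randomized polynomial-time algorithm solves every instance with $O(d\log^2n+\log(1/\varepsilon))$ queries.*

*(b) There is a constant $C$ such that for $\varepsilon\le d^{-C}$, every randomized algorithm needs $\Omega\big(d/((L+\log d)\log^6d)\big)-1$ queries, even when $n\le d^2$.*

| Result | Queries | Scores | Assumptions |
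|---|---|---|---|
| [CCLY19] | $O(\varepsilon^{-1}\log(n/d))$ | exact or sketched | none |
| [LYJ+26] | $C(A)+O(d^2\log\log(1/\varepsilon))$ | exact | nondegeneracy, advice |
| **Theorem 3.1** | $d+1$ | exact | none |
| **Theorem 4.1** | $O(d\log^2n+\log(1/\varepsilon))$ | $\operatorname{polylog}(n/\varepsilon)$ bits | none |
| **Theorem 6.1** | at least $d/50-2$ | exact | deterministic, $\varepsilon\le\varepsilon_d$ |
| **Theorem 6.4** | at least $d/\operatorname{polylog}d$ | $\operatorname{polylog}d$ bits | $\varepsilon\le d^{-C}$ |

**Discussion of the results.** Theorem 1.1 answers the identification problem of [LYJ+26, §7] in its condition-free form, and shows that degeneracy costs no queries. The target proposed there was $\operatorname{poly}(d)\log\log(1/\varepsilon)$. The deterministic complexity as $\varepsilon\to0$ is in fact $\Theta(d)$.

These results concern query counts. We claim no new running-time bound for a matrix given explicitly. The threshold $\varepsilon_d$ is not explicit, and our hard instances are degenerate in the sense of [LYJ+26].

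### 1.2 Technical overview

**Reconstruction (Section 3).** Raising one weight reveals the squared entries of one column of $AM(w)^{-1}A^\top$. This identity is used in [LYJ+26] to rebuild the Hessian at every Newton step. The matrix has rank $d$, so $d$ columns determine it once their signs are known. One generic query separates all inequivalent choices of signs. Alternatively, at random weights the matrix splits into blocks without zero entries, and signs can be read against one reference row per block.

**Noise (Section 4).** With approximate scores, a row can be too weakly correlated with the reference for its sign to be read. The Hessian, however, needs only locally consistent signs, and randomly chosen local references provide them. After a warm start of $O(d\log n)$ queries, a single Hessian is a good preconditioner for the rest of the run.

**Lower bounds (Sections 5 and 6).** One instance with at most $d^2$ rows encodes about $d/3$ linear systems of size $d/3$, each split between two players. The players can answer a query by exchanging $O(d^2)$ numbers, while solving all the systems takes about $d^3$. For exact scores we count transcendence degree. For approximate scores we count bits.

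### 1.3 Related work

**John ellipsoids and Lewis weights.** Away-step Frank–Wolfe converges linearly at a rate that depends on the instance [Zha23]. The $\ell_p$ Lewis weights can be computed to high precision with $O(p^2)$ [GSZ26] and even $O(p)$ [Pad26] score computations, up to a logarithmic factor. These counts diverge in the John limit $p\to\infty$.

**Principal minors.** Recovering a symmetric matrix up to signs is the subject of the principal minor assignment problem [RKT15]. Aravind et al. [ACG+26] learn determinants such as $\det M(w)$ from polynomially many evaluations. Making a matrix dense by a random diagonal shift and an inversion is an idea from this line of work. We need a query count that is linear in $d$ and independent of $n$. Our local references use the exponential shifts of Miller, Peng and Xu [MPX13].

**Communication.** The mixed-Hessian method is due to Abelson [Abe80]. Luo and Tsitsiklis [LT93] prove a quadratic bound for computing an entry of $(P+Q)^{-1}$ by a restricted class of protocols. Sun and Wang [SW12] prove quadratic bounds for linear algebra over finite fields, and Zhang, Wainwright and Jordan [ZWJ15] study distributed eigenvalue counting. We prove the many-system bounds that our reduction needs.

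## 2 Preliminaries

**Notation.** Assume $n\ge d\ge2$, and let $\Delta_n$ be the probability simplex. Put $G(w)=AM(w)^{-1}A^\top$ and $f(w)=-\ln\det M(w)$. Let $p^\star$ minimize $f$ on $\Delta_n$, and write $f^\star=f(p^\star)$ and $M^\star=M(p^\star)$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

**Definition 2.1.** A *$(1+\varepsilon)$-John ellipsoid*, for $0<\varepsilon\le1$, is a vector $p\in\Delta_n$ with $M(p)\succ0$ and $\max_iv_i(p)\le(1+\varepsilon)d$.

**The oracle model.** The algorithm knows $n$, $d$ and $\varepsilon$, and sees $A$ only through queries $w\in\mathbb R^n_{\ge0}$. The exact oracle returns $v(w)$. An $L$-bit oracle returns any $\hat v$ with $|\hat v_i-v_i(w)|\le\xi v_i(w)$ for all $i$, where $\xi=2^{-L}$. Both return $0$ if $M(w)$ is singular. Arithmetic is over the reals, with elementary functions and continuous random samples. The lower bounds allow unlimited computation.

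**Standard identities.** See [LYJ+26, §§2, 4, 6.1]; none of the following uses nondegeneracy. We have $\nabla f=-v$ and $\sum_iw_iv_i(w)=d$. Also $\max_iv_i(p^\star)=d$, and $f(p)-f^\star\le\max_iv_i(p)-d$ on $\Delta_n$. The Hessian $H(w)$ of $f$ has entries $G_{ij}(w)^2$, and
$$\delta^\top H(w)\delta=\|M(w)^{-1/2}M(\delta)M(w)^{-1/2}\|_F^2 .$$
Consequently,
$$\alpha M(w')\preceq M(w)\preceq\beta M(w')\ \Longrightarrow\ \beta^{-2}H(w')\preceq H(w)\preceq\alpha^{-2}H(w').\tag{2.1}$$
With $G=G(w)$, the Sherman–Morrison formula reads
$$G_{ij}(w+te_k)=G_{ij}-\frac{t}{1+tG_{kk}}\,G_{ik}G_{kj}.\tag{2.2}$$

Call two matrices *equivalent* if their scores agree at all positive weights. Their polynomials $\det M(w)$ are then proportional, so they have the same oracle and the same solutions for every $\varepsilon$. Matrices with the same column space are equivalent. Changing the signs of rows also preserves equivalence.

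**External results, restated.** The lower bounds use three published theorems.

**Theorem 2.2 (Rosenlicht's unit theorem; see [Jaf96]).** *Let $\mathcal A$ and $\mathcal B$ be field extensions of an algebraically closed field $K$. Every unit of $\mathcal A\otimes_K\mathcal B$ has the form $\alpha\otimes\beta$.*

**Theorem 2.3 ([HLPS19, eq. (10) and Theorems 4–5], with Pinsker's inequality).** *Two players hold the two coordinates of a sequence of i.i.d. standard Gaussian pairs, whose correlation is either $0$ or $\rho$. Any public-coin protocol that decides which, with error at most $0.35$ in each case, exchanges $\Omega(\rho^{-2})$ bits.*

**Theorem 2.4 (A consequence of [ORo10, Theorem 5]).** *Let $W$ be an $s\times s$ GOE matrix, with density proportional to $e^{-\operatorname{tr}W^2/2}$. Let $\lambda$ be its $\lfloor s/4\rfloor$-th largest eigenvalue. There is $\lambda_0=\Theta(\sqrt s)$ such that $|\ln(\lambda/\lambda_0)|\le(\ln s)/s$ with probability $1-o(1)$.*

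## 3 Reconstruction from exact scores

**Theorem 3.1.** *A deterministic algorithm finds a matrix equivalent to $A$ with $d+1$ exact queries.*

*Proof.* For the analysis we may assume $A^\top A=I$. Set $t=(dn)^d$ and $w^0=\mathbf 1$. For $k=1,\dots,d-1$, let $j_k$ maximize $v_i(w^{k-1})$ over $i$, and put $w^k=w^{k-1}+te_{j_k}$. The first $d$ queries are $w^0,\dots,w^{d-1}$.

*The chosen rows are independent.* For $k<d$, the matrix $M(w^k)$ has $1$ as an eigenvalue. So $\sum_iv_i(w^k)=\operatorname{tr}M(w^k)^{-1}\ge1$, and each chosen score is at least $1/n$. The matrix determinant lemma gives $\det M(w^{d-1})\ge(t/n)^{d-1}$. If the chosen rows were dependent, then $\|a_i\|\le1$ would give $\det M(w^{d-1})\le(dt)^{d-2}$. This contradicts the choice of $t$.

*Finitely many candidates remain.* By (2.2), $G(w^{k-1})-G(w^k)=z_kz_k^\top$ for a vector $z_k$ in the column space of $A$. The answers give every entry of $z_k$ up to sign. The sum
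$$\sum_{k<d}z_kz_k^\top=A\big(I-M(w^{d-1})^{-1}\big)A^\top$$
has rank $d-1$, so $z_1,\dots,z_{d-1}$ are independent. Let $\Pi$ be the orthogonal projector onto their span. Since $G(\mathbf 1)$ is the orthogonal projector onto the column space of $A$, it equals $\Pi+z_dz_d^\top$ for some $z_d$, and $(z_d)_i^2=v_i(\mathbf 1)-\Pi_{ii}$. Enumerating all signs therefore gives a finite list of real rank-$d$ matrices $[z_1\cdots z_d]$, one of which has the column space of $A$.

*One more query decides.* For two inequivalent candidates, some score differs as a rational function of $w$. Choose a positive $w$ at which all inequivalent pairs differ; any large enough grid contains one. Query it. Every candidate that matches the answer is equivalent to $A$. ∎

This enumeration takes exponential time. Random weights avoid it.

**Lemma 3.2 (Transitivity).** *Let $u\ge0$ satisfy $M(u)\succ0$ and $\max_iv_i(u)\le1$. Let $0<\eta\le1$ and $w=u+\eta z$, with $z$ uniform in $[0,1]^n$. For each $\beta>0$, with probability at least $1-8n^3\beta/\eta$, the matrix $G=G(w)$ satisfies*
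$$|G_{ij}|\ge\beta\,|G_{ik}G_{kj}|\qquad\text{for all }i,j,k.$$

*Proof.* Fix $i,j,k$ and all coordinates of $z$ except $z_k$. Let $G^0$ be the matrix at $z_k=0$. Put $t=\eta z_k$ and $\phi(t)=t/(1+tG^0_{kk})$. By (2.2),
$$G_{ij}=G^0_{ij}-\phi(t)G^0_{ik}G^0_{kj},\qquad|G_{ik}G_{kj}|\le|G^0_{ik}G^0_{kj}|.$$
The inequality can fail only if $G^0_{ik}G^0_{kj}\ne0$ and $\phi(t)$ lies in a fixed interval of length $2\beta$. Since $\phi'\ge1/4$ on $[0,\eta]$, this has probability at most $8\beta/\eta$. Take a union bound. ∎

**Theorem 3.3.** *A randomized algorithm finds a matrix equivalent to $A$ with probability one, using at most $2d$ exact queries and $O(nd^2)$ operations.*

*Proof.* Query a uniform $w\in[1,2]^n$, which gives the diagonal of $G=G(w)$. Apply Lemma 3.2 with $u=\mathbf 1$, $\eta=1$ and $\beta\to0$. Almost surely, $G_{ij}\ne0$ is an equivalence relation on the nonzero rows. On these rows $G$ is thus block diagonal, with no zero entry inside a block.

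Take a nonzero row $j$ outside the blocks already processed. By (2.2), the query $w+e_j$ reveals every $G_{ij}^2$, and hence the block of $j$. After changing the signs of rows in this block, we may assume $G_{ij}>0$ there. Column $j$ is now known.

For another $k$ in the block, query $w+e_k$ and $w+e_j+e_k$. Apply (2.2) at $w$ and at $w+e_j$. For each $i$ in the block, the answers reveal
$$G_{ik}^2\quad\text{and}\quad(G_{ik}-c_i)^2,\qquad\text{where }c_i=\frac{G_{ij}G_{jk}}{1+G_{jj}}>0$$
is known. Their difference gives $G_{ik}$.

Pivoted Cholesky factorization of a positive semidefinite block of rank $r$ reads only its diagonal and $r$ columns. With first pivot $j$, this costs $2r-1$ queries. The ranks sum to $d$, so the total is at most $2d$ queries and $O(nd^2)$ operations. The result is a factorization $G=\hat A\hat A^\top$ with $\hat A\in\mathbb R^{n\times d}$. Up to row signs, $\hat A$ has the column space of $A$. ∎

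Running the algorithm of the next section on $\hat A$, with scores and Hessian computed directly, completes Theorem 1.1.

## 4 A condition-free algorithm with approximate scores

**Theorem 4.1.** *Let $L\ge C\log n\,\log(n/\varepsilon)$. For every $A$ and every $L$-bit oracle, a randomized algorithm returns a $(1+\varepsilon)$-John ellipsoid with probability at least $9/10$. It uses $O(d\log^2n+\log(1/\varepsilon))$ queries and $\operatorname{poly}(n,\log(1/\varepsilon))$ operations.*

One query identifies the zero rows, which we discard.

### 4.1 The warm start

Put $\|\delta\|_\star^2=\delta^\top H(p^\star)\delta$ and $\mathcal D=\{p\in\Delta_n:\|p-p^\star\|_\star\le1/2\}$. If $\|p-p^\star\|_\star=r$, then $(1-r)M^\star\preceq M(p)\preceq(1+r)M^\star$. By (2.1), $\frac49H(p^\star)\preceq H(p)\preceq4H(p^\star)$ on $\mathcal D$. Taylor's theorem and the optimality of $p^\star$ give, for $p,q\in\mathcal D$,
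$$f(p)-f^\star\ge\tfrac29\|p-p^\star\|_\star^2,\qquad f(q)\le f(p)-\langle v(p),q-p\rangle+2\|q-p\|_\star^2.\tag{4.1}$$
In particular, $f\ge f^\star+1/18$ wherever $\|p-p^\star\|_\star=1/2$. By convexity, every $p\in\Delta_n$ with $f(p)<f^\star+1/18$ lies in $\mathcal D$.

**Lemma 4.2.** *With $O(d\log n)$ queries one finds $p^0\in\Delta_n$ with $\max_iv_i(p^0)\le d+1/72$. Consequently $f(p^0)\le f^\star+1/72$ and $\frac34M^\star\preceq M(p^0)\preceq\frac54M^\star$.*

*Proof.* We run the iteration of [CCLY19] and track the noise. Let $q^1=\mathbf 1/n$ and $q_i^{t+1}=q_i^t\,\hat v_i(q^t)/d$. Every iterate has total mass at most $1+\xi$. The function $1/v_i(w)=\min\{x^\top M(w)x:a_i^\top x=1\}$ is concave, so $\ln v_i$ is convex. The average $\bar q$ of $q^1,\dots,q^T$ therefore satisfies
$$v_i(\bar q)\le\prod_{t\le T}v_i(q^t)^{1/T}\le\frac d{1-\xi}\big(n(1+\xi)\big)^{1/T}.$$
Normalizing $\bar q$ costs a further factor $1+\xi$. Take $T=O(d\log n)$. The last claim follows because (4.1) gives $\|p^0-p^\star\|_\star\le1/4$. ∎

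### 4.2 Hessian recovery by local references

**Proposition 4.3.** *Let $u$ and $w=u+\eta z$ be as in Lemma 3.2, with $\sum_iu_i\le2d$ and $\eta\le10^{-3}n^{-3}$. Let $J$ be the support of $u$, and suppose $\xi\le\eta^{C\log n}$. With probability at least $0.98$, one can estimate all entries of $H(w)$ to within $O(n\eta)$ using $O(|J|\log n)$ queries.*

*Proof.* Write $G=G(w)$. Assume the conclusion of Lemma 3.2 with $\beta=\eta^2$, which fails with probability at most $0.008$.

*One trial.* Draw independent exponential variables $E_1,\dots,E_n$ of mean $10$, and define $D\in\Delta_n$ by $D_j\propto\eta^{-19E_j}$. For $x\in[n]$ and $k\in J$, let $\psi(s,t)=v_x(w+se_k+tD)$. Then
$$\partial_s\psi(0,0)=-G_{xk}^2,\qquad\tfrac12\partial_s\partial_t\psi(0,0)=N_{xk}:=G_{xk}\sum_jD_jG_{xj}G_{jk}.$$
For $w'\ge u$, all entries of $G(w')$ lie in $[-1,1]$. Hence the derivatives of $\psi$ of order at most three are bounded by $6$ for $s,t\ge0$. Forward differences with step $\xi^{1/3}$ estimate $G_{xk}^2$ and $N_{xk}$ to within $O(\xi^{1/3})$. For each $k$, four queries serve all $x$.

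Let $\hat G_{xk}$ have the estimated sign of $N_{xk}$ and the estimated magnitude of $G_{xk}$. The error in magnitude is at most $\eta$. The trial estimates $H_{ir}$ by
$$\Big(\sum_{k\in J}w_k\hat G_{ik}\hat G_{rk}\Big)^2.\tag{4.2}$$

*Only large entries matter.* Fix $i$ and $r$, and let $J'=\{k\in J:|G_{ik}|\ge\eta,\ |G_{rk}|\ge\eta\}$. Since $G=G\operatorname{diag}(w)G$,
$$G_{ir}=\sum_{k\in J'}w_kG_{ik}G_{rk}+O(n\eta).$$
The indices in $J\setminus J'$ likewise contribute $O(n\eta)$ to the sum in (4.2). So the trial is accurate if $J'$ is empty.

Otherwise let $k\in J'$. By Lemma 3.2, for every $j$, the number $|G_{kj}|$ is within a factor $\eta^{-3}$ of both $|G_{ij}|$ and $|G_{rj}|$. Thus
$$\eta^9G_{ij}^2\le|G_{xj}G_{jk}|\le\eta^{-9}G_{ij}^2\qquad(x\in\{i,r\},\ k\in J',\ j\in[n]).\tag{4.3}$$

*One reference dominates.* Let $j_*$ maximize $D_jG_{ij}^2$. Condition on $j_*$ and on all $E_j$ with $j\ne j_*$. By memorylessness, with probability at least $e^{-1/10}$ the maximum exceeds every other value by a factor $\eta^{-19}$. Also, $\max_jE_j\le10\ln(20n)$ with probability at least $0.95$, and then $\min_jD_j\ge\eta^{O(\log n)}$.

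Both events hold with probability at least $0.85$. In that case (4.3) shows that the terms $j\ne j_*$ of $N_{xk}$ total at most $n\eta\le1/2$ times the term $j_*$ in absolute value. Hence
$$|N_{xk}|\ge\tfrac12\eta^{10}D_{j_*}G_{ij_*}^2\ge\tfrac12\eta^{10}D_kG_{ik}^2\ge\eta^{O(\log n)},$$
so the sign of $N_{xk}$ is estimated correctly. With $\sigma_x=\operatorname{sign}G_{xj_*}$, that sign is $\sigma_x\sigma_k\operatorname{sign}G_{xk}$. The factors $\sigma_k$ cancel in (4.2), whose inner sum is therefore $\sigma_i\sigma_rG_{ir}+O(n\eta)$.

These events depend only on $w$ and the $E_j$, not on the noise. So with probability at least $0.99$, the entrywise median of $O(\log n)$ independent trials is accurate for all pairs $(i,r)$. ∎

### 4.3 The accuracy phase

*Proof of Theorem 4.1.* Compute $p^0$ by Lemma 4.2. Let $\bar u$ be the empirical distribution of $O(d\log n)$ independent samples from $p^0$. Since $v_i(p^0)\le d+1$, the matrix Chernoff bound [Tro12] gives $0.9M(p^0)\preceq M(\bar u)\preceq1.1M(p^0)$ with probability at least $0.99$.

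Apply Proposition 4.3 with $u=2d\bar u$, whose scores are below $1$, and with $\eta=c\varepsilon^2/n^4$. As $a_ia_i^\top\preceq dM^\star$, we have $\frac12M^\star\preceq M(w)/(2d)\preceq2M^\star$. Symmetrize the estimate of $H(w)$, add $O(n^2\eta)I$ so that it dominates $H(w)$, and multiply by $4d^2$. By (2.1), the resulting matrix $B\succeq0$ satisfies
$$\tfrac14\|q-p\|_\star^2\le(q-p)^\top B(q-p)\le4\|q-p\|_\star^2+O(n^4\eta)\qquad(p,q\in\Delta_n).$$

Define the convex quadratic model
$$m_p(q)=f(p)-\langle v(p),q-p\rangle+8(q-p)^\top B(q-p).$$
Starting at $p^0$, repeat the following step. Query $p$, and let $p^+$ minimize the model over $\Delta_n$ to within $\eta$, with $\hat v$ in place of $v$. The constant $f(p)$ is not needed, and the ellipsoid method does the minimization in polynomial time.

Suppose $g:=f(p)-f^\star\le1/72$. Then $p\in\mathcal D$, and the noise changes the model by $O(d\xi)$. Compare $p^+$ with $p+\tau(p^\star-p)$ for $\tau=1/288$. Convexity and (4.1) give, for small $c$,
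$$m_p(p^+)-f^\star\le(1-\tau+144\tau^2)g+O(n^4\eta)\le\frac{575}{576}\,g+\frac1{576}\cdot\frac{\varepsilon^2}{72}.$$
So $m_p\le f^\star+1/72$ on the segment $[p,p^+]$. Since $f\le m_p$ on $\mathcal D$, this segment cannot reach a point with $\|q-p^\star\|_\star=1/2$. Hence $p^+\in\mathcal D$ and $f(p^+)\le m_p(p^+)$.

After $O(\log(1/\varepsilon))$ steps, $g\le\varepsilon^2/18$. Then $\|p-p^\star\|_\star\le\varepsilon/2$, and $v_i(p)\le d/(1-\varepsilon/2)\le(1+\varepsilon)d$. ∎

## 5 Many linear systems in one ellipsoid

Let $m=\lfloor d/3\rfloor\ge1$. Consider $m$ nonsingular systems
$$(P_\ell+Q_\ell)x_\ell=c_\ell\qquad(\ell\in[m]),$$
where Alice holds the $m\times m$ matrices $P_\ell$ and Bob holds $Q_\ell$ and $c_\ell$. Rewrite each system in the unknown $z_\ell=(x_\ell,x'_\ell)$ as
$$P_\ell x_\ell-x'_\ell=0,\qquad Q_\ell x_\ell+x'_\ell=c_\ell .$$
This gives $2m^2$ scalar equations $\langle b,z_\ell\rangle=\gamma$, each known to one player.

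Split the coordinates as $\mathbb R^d=U\oplus V$ with $\dim V=2m$. Regard $b$ and $z_\ell$ as vectors in $V$, and let $e_1,\dots,e_m\in U$. Choose $R\ge d$ bounding all $\|b\|$, all $|\gamma|$ and $(\sum_\ell\|z_\ell\|^2)^{1/2}$. For $0<\theta\le1/(4R)$, let $A_\theta$ have the following rows.

- **Public rows:** every $e_j$, and $(e_j\pm e_k)/\sqrt2$ for each pair $j<k$ of coordinates lying both in $U$ or both in $V$.
- **Private rows:** for each equation, the two vectors $(e_\ell\pm b)/\sqrt{1+\|b\|^2\pm2\theta\gamma}$, held by the owner of that equation.

There are $(d-2m)^2+8m^2\le d^2$ rows.

**Lemma 5.1 (Embedding).** *Let $p$ be a $(1+\theta^2)$-John ellipsoid of $A_\theta$, and put $Y=(dM(p))^{-1}$. Let $\hat z_\ell$ be the $V$-component of $Ye_\ell/(\theta+\theta^3)$. Then $\operatorname{tr}Y\le2d$, and $|\langle b,\hat z_\ell\rangle-\gamma|\le R^7\theta$ for every equation.*

*Proof.* Put $Y_0=I+\theta\sum_\ell(e_\ell z_\ell^\top+z_\ell e_\ell^\top)\succ0$. Every row satisfies $a_i^\top Y_0a_i=1$, so $\operatorname{tr}(Y_0Y^{-1})=d$. Let $\sigma_j$ be the singular values of $[z_1\cdots z_m]$. The AM–GM inequality gives
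$$\det Y\ge\det Y_0=\prod_j(1-\theta^2\sigma_j^2)\ge e^{-2\theta^2R^2}.$$
Hence $\operatorname{tr}Y\ge d+\ln\det Y\ge d-2\theta^2R^2$.

Next we construct $w^0\ge0$ with $M(w^0)=I$. Give the private rows the weights $R^{-5}(1+\|b\|^2\pm2\theta\gamma)$. Together they contribute
$$F=2R^{-5}\sum_{\text{equations}}(e_\ell e_\ell^\top+bb^\top).$$
This matrix is block diagonal with trace at most $1/R$, so each of its rows has $\ell_1$ norm at most $1$. Thus $I-F$ is block diagonal and diagonally dominant with nonnegative diagonal. It is therefore a nonnegative combination of the outer products of the public rows, which defines the rest of $w^0$. Note that $\sum_iw_i^0=\operatorname{tr}Y_0=d$.

The slacks $s_i=1+\theta^2-a_i^\top Ya_i$ are nonnegative, and
$$0\le\sum_iw_i^0s_i=(1+\theta^2)d-\operatorname{tr}Y\le3\theta^2R^2 .$$
This bounds $\operatorname{tr}Y$. For the two rows of one equation, the terms $w_i^0s_i$ differ by $4R^{-5}\big((\theta+\theta^3)\gamma-b^\top Ye_\ell\big)$. Both terms lie in $[0,3\theta^2R^2]$, and the claim follows. ∎

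## 6 Lower bounds

### 6.1 Exact scores

**Theorem 6.1.** *For every $d$ there is $\varepsilon_d>0$ with the following property. Any deterministic algorithm that returns a $(1+\varepsilon_d)$-John ellipsoid for all matrices with at most $d^2$ rows makes at least $d/50-2$ exact queries on one of them.*

Let $P=(P_\ell)$ and $Q=(Q_\ell)$ consist of $2m^3$ real numbers that are algebraically independent over $\mathbb Q$, and let every $c_\ell$ be the first unit vector. Bars denote algebraic closure, and $\operatorname{td}$ denotes transcendence degree.

Let $F_0$ be an algebraically closed field over which these numbers remain independent. A *protocol over $F_0$* is a chain of algebraically closed fields $F_0\subseteq\dots\subseteq F_r$ in which each $F_{t+1}$ lies in $\overline{F_t(P)}$ (Alice speaks) or in $\overline{F_t(Q)}$ (Bob speaks). Its *cost* is $\operatorname{td}(F_r/F_0)$. Every protocol satisfies
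$$\operatorname{td}(P/F_t)+\operatorname{td}(Q/F_t)=\operatorname{td}(P,Q/F_t).\tag{6.1}$$
Indeed, when Alice speaks, the first and third terms drop by the same amount. The second cannot increase, and by subadditivity it cannot decrease. Bob's case is symmetric.

The next two lemmas are proved in Appendix A. Put $\mathbb K=\overline{\mathbb Q(P,Q)}$. The *residue field* of a field of Puiseux series in $\theta$ consists of the constant terms of its members that have no negative exponents.

**Lemma 6.2 (Limits of protocols).** *Let $(F_t)$ be a protocol over $\overline{\mathbb Q(\theta)}$, inside the field of Puiseux series with coefficients in $\mathbb K$. Its residue fields form a protocol over $\overline{\mathbb Q}$ of the same cost.*

**Lemma 6.3.** *If the last field of a protocol over $\overline{\mathbb Q}$ contains the entries of $x_1,\dots,x_m$, then the protocol has cost at least $m^3$.*

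*Proof of Theorem 6.1.* We may assume $d>100$. Fix $n$ to be the number of rows of $A_\theta$. It suffices to show that if a $T$-query algorithm exists for every $\varepsilon>0$, then $T\ge d/50-2$.

The existence of such an algorithm is expressed by a first-order formula over the reals:
$$\exists w_1\,\forall y_1\cdots\exists w_T\,\forall y_T\,\exists p\,\forall A:\quad\text{if $A$ has rank $d$ and answers each $w_t$ by $y_t$, then $p$ is $(1+\varepsilon)$-John for $A$.}$$
By quantifier elimination and semialgebraic choice [vdD98], we may take each query, and the output, to be a $\mathbb Q$-semialgebraic function of $\varepsilon$ and the earlier answers.

Run this strategy on $A_\theta$ with $\varepsilon=\theta^2$, and let $\theta\to0^+$. Every number in the run is a semialgebraic function of $\theta$ defined over $\mathbb Q(P,Q)$. Its germ is therefore a Puiseux series with coefficients in $\mathbb K$ [BPR06]. Each query, and the output, is algebraic over the field generated by $\theta$ and the earlier answers.

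The run now defines a protocol over $\overline{\mathbb Q(\theta)}$. For a query $w$, each player adjoins the contribution of his or her private rows to $M(w)$. Such a contribution has at most $m+2m^2+m(2m+1)$ distinct nonzero entries. After this, $M(w)$ lies in the current field, and the players adjoin the $4m^2$ private scores. So a query costs at most $12m^2+4m\le16m^2$. Treat the output $p$ as one more query.

The last field contains every $\hat z_\ell$. By Lemma 5.1, $\hat z_\ell\to z_\ell$ as $\theta\to0$, so its residue field contains every $x_\ell$. Lemmas 6.2 and 6.3 give $16m^2(T+1)\ge m^3$. Hence $T\ge m/16-1\ge d/50-2$. ∎

### 6.2 Approximate scores and polynomial accuracy

**Theorem 6.4.** *Let $d$ be sufficiently large, $L\ge1$ and $\varepsilon\le d^{-C}$. Suppose a randomized algorithm makes at most $T$ queries and returns a $(1+\varepsilon)$-John ellipsoid with probability at least $2/3$, for every matrix with at most $d^2$ rows and every $L$-bit oracle. Then*
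$$T+1\ge\frac{c\,d}{(L+\log d)\log^6d}.$$

We first bound the cost of a query. Its weights may have arbitrary magnitudes.

**Lemma 6.5 (Simulation).** *Suppose $\theta$ and the data of the systems are multiples of $2^{-O(\log d)}$ of magnitude at most $d^{O(1)}$. For any $w\ge0$ known to both players, they can produce an $L$-bit answer for $A_\theta$ by exchanging $O(d^2(L+\log d))$ bits. They also learn a matrix $\tilde M$ with $(1-\xi/8)M(w)\preceq\tilde M\preceq(1+\xi/8)M(w)$.*

*Proof.* Assign the public rows to Bob. Among his or her vectors $\sqrt{w_i}\,a_i$, each player picks a basis of their span of maximum volume, forming a matrix $B$. By Cramer's rule, the other vectors have coefficients in $[-1,1]$ in this basis. The player's part of $M(w)$ is thus $BNB^\top$, where $N\succeq I$ has entries of magnitude at most $n$. The player sends the indices and data of the basis rows, and $N$ rounded to within $\xi/(8d)$. This determines $\tilde M$, and shows whether $M(w)$ is singular.

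If it is not, each player computes $\tilde v_i=a_i^\top\tilde M^{-1}a_i$ for his or her rows. It remains to encode these numbers. Let $J$ index a maximum-volume basis among all the vectors $\sqrt{w_j}\,a_j$, and write $a_i=\sum_{j\in J}\lambda_ja_j$. Then $v_i(w)$ is within a factor $nd$ of $\sum_{j\in J}\lambda_j^2/w_j$. By Cramer's rule, each nonzero $|\lambda_j|$ lies between $2^{-O(d\log d)}$ and $2^{O(d\log d)}$. Hence $|\ln(w_j\tilde v_i)|=O(d\log d)$ for some $j$. The owner sends such a $j$ and this logarithm rounded to within $\xi/8$. That takes $O(L+\log d)$ bits per row. ∎

The last ingredient, proved in Appendix A, turns an eigenvalue count into a linear system.

**Lemma 6.6.** *Let $d$ be large and $k\le s\le d$. There is a random square linear system of size $O(s\log^2d)$, whose matrix is affine in a symmetric $s\times s$ matrix $X$, with the following property. Suppose all eigenvalues of $X$ have magnitude in $[d^{-10},1]$. Then with probability $1-O(d^{-2})$:*

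1. *the coefficients, the right-hand side and the norm of the inverse matrix are at most $d^{O(1)}$;*
2. *a designated block $y$ of the solution has $\|y\|\le d^7$ if $X$ has at least $k$ positive eigenvalues, and $\|y\|\ge d^9$ otherwise.*

*Proof of Theorem 6.4.* Choose $s=\Theta(d/\log^2d)$ so that the system of Lemma 6.6 has size at most $m$. Put $k=\lfloor s/4\rfloor$ and $\rho=10^4\ln s/(s\sqrt m)$.

*Step 1: a correlation test.* Alice and Bob receive $m$ independent pairs $(W_\ell,W'_\ell)$ of $s\times s$ GOE matrices. The entrywise correlation is either $0$ in all pairs or $\rho$ in all pairs. Accordingly, $Z_\ell=(W_\ell+W'_\ell)/\sqrt2$ is distributed as $W$ or as $\sqrt{1+\rho}\,W$.

The window in Theorem 2.4 is covered by at most $8\sqrt m/10^4+2$ intervals of the form $(\tau/\sqrt{1+\rho},\tau]$. For large $d$, one of them contains $\lambda$ with probability at least $100/\sqrt m$. Fix this $\tau=\Theta(\sqrt s)$, and put $X_\ell=(Z_\ell-\tau I)/d^2$.

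The probability that $X_\ell$ has at least $k$ positive eigenvalues differs by at least $100/\sqrt m$ between the two hypotheses. By Chebyshev's inequality, the number of such $\ell$ identifies the hypothesis with error at most $10^{-4}$.

*Step 2: the spectra avoid zero.* With probability $1-o(1)$, all $W_\ell$ and $W'_\ell$ have norm at most $d$, so $\|X_\ell\|\le1$. Moreover, $Z_\ell$ is its traceless part plus an independent Gaussian multiple of $I$, whose coefficient has variance at least $1/s$. So $Z_\ell$ has an eigenvalue within $d^{-8}$ of $\tau$ with probability $O(s^{3/2}d^{-8})$. With probability $1-o(1)$, the conclusions of Lemma 6.6 therefore hold for all $X_\ell$.

*Step 3: the protocol.* Draw the systems of Lemma 6.6 with public coins, and pad them to size $m$. Since each matrix is affine in $X_\ell$, it splits as $P_\ell+Q_\ell$, with $P_\ell$ known to Alice and $Q_\ell$ to Bob. A player whose data exceed the polynomial bounds aborts.

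Take $R=d^{O(1)}$ large enough. Round the data to a sufficiently fine dyadic grid of spacing $d^{-O(1)}$, and let $\theta=d^{-O(1)}$ be a sufficiently small power of two. The constant $C$ in the theorem is chosen so that $\varepsilon\le\theta^2$.

The players run the algorithm on $A_\theta$ with public coins, answering its queries by Lemma 6.5. They apply that lemma once more at the output $p$, with $O(\log d)$ bits of precision. If the algorithm succeeds, Lemma 5.1 and the bound on the inverses give every solution to within $1$. By Lemma 6.6, the players can then carry out the test of Step 1.

The error is at most $1/3+10^{-4}+o(1)\le0.35$. By Theorem 2.3,
$$(T+1)\,d^2(L+\log d)=\Omega(\rho^{-2})=\Omega(d^3/\log^6d).\qquad∎$$

## 7 Discussion and open problems

With exact scores, the deterministic query complexity at high accuracy lies between $d/50-2$ and $d+1$. With scores accurate to $C\log^2d$ bits, $n\le d^2$ and $\varepsilon=d^{-C'}$, for suitable constants, the randomized complexity lies between $\Omega(d/\log^8d)$ and $O(d\log^2d)$. Neither upper bound depends on the optimal face. Two questions remain.

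**Open Problem 7.1.** Does a lower bound of order $d$ hold for exact scores at accuracy $1/\operatorname{poly}(d)$, or for randomized algorithms with exact scores?

**Open Problem 7.2.** What is the leading constant? In particular, are $(1-o(1))d$ exact queries necessary?

## Appendix A: Deferred proofs

### A.1 Limits of protocols (Lemma 6.2)

Let $K_t$ be the residue field of $F_t$. It is an algebraically closed subfield of $\mathbb K$, and $K_0=\overline{\mathbb Q}$.

If the residues of some series are algebraically independent over the residue field of $F$, then the series are independent over $F$. To see this, divide a relation by a coefficient of least order and take residues. So passing to residue fields cannot increase the transcendence degree of an extension.

For the extension $F_0\subseteq\overline{F_0(P,Q)}$, both degrees equal $2m^3$. By additivity in towers, the two degrees agree for every intermediate extension. In particular the cost is preserved. With (6.1), we get
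$$\operatorname{td}(P,Q/K_t)=\operatorname{td}(P/F_t)+\operatorname{td}(Q/F_t)\ge\operatorname{td}(P/K_t)+\operatorname{td}(Q/K_t)\ge\operatorname{td}(P,Q/K_t).$$
The first inequality holds term by term, so $\operatorname{td}(P/F_t)=\operatorname{td}(P/K_t)$.

The residue field of $\overline{F_t(P)}$ contains $K_t(P)$ and has the same transcendence degree over $K_t$. It therefore equals $\overline{K_t(P)}$. Thus $K_{t+1}\subseteq\overline{K_t(P)}$ whenever Alice speaks, and likewise for Bob. ∎

### A.2 The cost of the linear systems (Lemma 6.3)

Let $(K_t)_{t\le r}$ be the protocol, and put $\mathcal A_t=\overline{K_t(P)}$ and $\mathcal B_t=\overline{K_t(Q)}$. By (6.1), these fields are algebraically independent over the algebraically closed field $K_t$. They are therefore linearly disjoint [Lan02, VIII.4], and $\mathcal R_t=\mathcal A_t\otimes_{K_t}\mathcal B_t$ is a subring of $\mathbb K$.

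*Step 1: $\mathcal R_r$ is flat over $\mathcal S=\overline{\mathbb Q}[P,Q]$.* A field is flat over each of its subrings, so $\mathcal R_0$ is flat over $\mathcal S=\overline{\mathbb Q}[P]\otimes\overline{\mathbb Q}[Q]$. Suppose Alice speaks at step $t$. Then $\mathcal A_{t+1}=\mathcal A_t$, and $\mathcal B'=K_{t+1}\otimes_{K_t}\mathcal B_t$ is a subring of the field $\mathcal B_{t+1}$. We have
$$\mathcal R_t=\mathcal A_t\otimes_{K_{t+1}}\mathcal B',\qquad\mathcal R_{t+1}=\mathcal R_t\otimes_{\mathcal B'}\mathcal B_{t+1}.$$
So $\mathcal R_{t+1}$ is flat over $\mathcal R_t$ by base change. Bob's steps are symmetric.

*Step 2: the determinants are units.* Put $X_\ell=P_\ell+Q_\ell$ and $h_\ell=\det X_\ell$. Let $g_\ell$ be the $(1,1)$ cofactor of $X_\ell$. The polynomial $h_\ell$ is irreducible and does not divide $g_\ell$. So multiplication by $g_\ell$ is injective on $\mathcal S/(h_\ell)$, and by flatness also on $\mathcal R_r/(h_\ell)$.

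But $g_\ell/h_\ell$ is the first entry of $x_\ell$, which lies in $K_r\subseteq\mathcal R_r$. So this injective map is zero. Hence $\mathcal R_r/(h_\ell)=0$, and $h_\ell$ is a unit. By Theorem 2.2, $h:=\prod_\ell h_\ell=\alpha\beta$ with $\alpha\in\mathcal A_r$ and $\beta\in\mathcal B_r$.

*Step 3: the mixed Hessian.* Let $\partial$ and $\partial'$ be $K_r$-derivations of $\mathcal A_r$ and $\mathcal B_r$, respectively. Extend them to $\mathcal R_r$ as $\partial\otimes1$ and $1\otimes\partial'$. Since $\partial h/h=\partial\alpha/\alpha\in\mathcal A_r$,
$$0=\partial'\Big(\frac{\partial h}h\Big)=-\sum_\ell\operatorname{tr}\big(X_\ell^{-1}(\partial'Q_\ell)X_\ell^{-1}(\partial P_\ell)\big).$$
The right side is a nondegenerate bilinear form on $\mathbb K^{m^3}$, evaluated at $\partial P$ and $\partial'Q$. In characteristic zero, the vectors $\partial P$ span a space of dimension $\operatorname{td}(P/K_r)$, and the vectors $\partial'Q$ span one of dimension $\operatorname{td}(Q/K_r)$. These spaces are orthogonal, so their dimensions sum to at most $m^3$. By (6.1), the cost is $2m^3-\operatorname{td}(P,Q/K_r)\ge m^3$. ∎

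### A.3 Counting eigenvalues with a linear system (Lemma 6.6)

*Step 1: a rational approximation of the sign.* We use the classical trapezoidal rule [Ste93]. Let $h=1/(2\ln d)$ and $t_j=e^{jh}$. Keep the $O(\log^2d)$ integers $j$ with $d^{-26}\le t_j\le d^{16}$, and set
$$r(x)=\frac{2h}\pi\sum_j\frac{t_jx}{x^2+t_j^2}=\operatorname{sign}(x)\,\frac h\pi\sum_j\operatorname{sech}(jh-\ln|x|).$$
By Poisson summation,
$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-a)=1+2\sum_{\nu\ge1}\operatorname{sech}(\pi^2\nu/h)\cos(2\pi\nu a/h)=1+O(d^{-19}).$$
For $d^{-10}\le|x|\le1$, the omitted terms total $O(d^{-16})$. So $\tilde\Pi=(I+r(X))/2$ is within $O(d^{-16})$ of the projector $\Pi$ onto the positive eigenspace of $X$.

*Step 2: the system.* Let $\Omega\in\mathbb R^{s\times k}$ and $g\in\mathbb R^k$ be independent and standard Gaussian, and put $\mu=d^{-12}$. The unknowns are $y\in\mathbb R^k$ and $\phi_j,\psi_j\in\mathbb R^s$. The equations are
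$$X\phi_j+t_j\psi_j=\Omega y,\qquad X\psi_j-t_j\phi_j=0,\qquad\mu y+\tfrac12\Omega^\top\Omega y+\frac h\pi\,\Omega^\top\sum_jt_j\phi_j=g .$$
The block acting on $(\phi_j,\psi_j)$ has singular values at least $t_j$, and it gives $\phi_j=X(X^2+t_j^2I)^{-1}\Omega y$. Eliminating these blocks leaves $Sy=g$, where $S=\mu I+\Omega^\top\tilde\Pi\Omega$.

Except with exponentially small probability, $\|\Omega\|\le d$ and $\|g\|\le d$. Then
$$\tfrac\mu2I\preceq S-\Omega^\top\Pi\Omega\preceq2\mu I .$$
So $\|S^{-1}\|\le2/\mu$, and block elimination bounds the inverse of the whole system by $d^{O(1)}$.

*Step 3: the two cases.* Suppose $\operatorname{rank}\Pi\ge k$. Then $S\succeq\Gamma^\top\Gamma$ for a $k\times k$ standard Gaussian matrix $\Gamma$. Since $\Pr[\sigma_{\min}(\Gamma)\le a]=O(a\sqrt k)$ [Ede88], we have $S\succeq d^{-6}I$ with probability $1-O(d^{-2})$. Then $\|y\|\le d^7$.

Suppose instead that $\operatorname{rank}\Pi<k$. Choose a unit vector $u$ in the kernel of $\Omega^\top\Pi\Omega$, independently of $g$. With probability $1-O(d^{-2})$,
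$$d^{-2}\le|\langle u,g\rangle|=|\langle Su,y\rangle|\le2\mu\|y\|,$$
and so $\|y\|\ge d^9$. ∎
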